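# Optimal Search for the Most Violating Label under Slack Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a constrained margin-rescaling oracle are needed to find a nearly most violating label in a slack-rescaled structural SVM. The angular search of Choi, Meshi and Srebro reaches relative error $\epsilon$ with $4L/\epsilon$ calls, where $L$ is the logarithm of the range of the problem. With the same oracle we use

$$O\!\left(\kappa\log\Big(2+\frac{\min\{1,L/\kappa\}}{\sqrt\epsilon}\Big)\right)$$

calls, where $\kappa$ is a geometric parameter such that every correct algorithm needs $\Omega(\kappa)$ calls on the given instance. The bound is always $O(1+L/\sqrt\epsilon)$. It is also $O(\kappa\log(1/\epsilon))$, independently of the range. We prove that it is optimal even for randomized algorithms, and we give matching upper and lower bounds for oracles with any number $k\ge2$ of linear constraints.

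## 1 Introduction

Training a structural SVM [2] requires repeated searches for the most violating label. Under margin rescaling, the search maximizes the sum of a score term and an error term, and can exploit the decomposition of both. Under slack rescaling it maximizes their product, which does not decompose. One would therefore like to reduce the second search to a few instances of the first.

Sarawagi and Gupta [3] gave a heuristic reduction of this kind. Choi, Meshi and Srebro [1] proved that the plain margin-rescaling oracle cannot guarantee any approximation. They then added two linear constraints to the oracle and designed *angular search*, whose number of queries is linear in $1/\epsilon$. Choi's thesis [4] adds a convex hull search, which optimizes over the convex hull of the labels at a cost bounded by its number of vertices. Exact dynamic programs are available for sequences and other tractable graphical models [5, 6], but they need access to the model's structure. To our knowledge, the guarantee of [1] is still the best one stated for this oracle, and no matching lower bound has been given.

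In this paper we show that the cost of the search is governed by the number of tangent lines needed to separate the labels from a hyperbola just above the optimum. Our algorithm adapts to this number without knowing it. On every instance it is within a factor $O(\log(1/\epsilon))$ of the best correct algorithm. Compared with the guarantee of [1], the dependence on $\epsilon$ improves quadratically in the worst case, and exponentially when few lines suffice. We then characterize the query complexity, up to absolute constants, as a joint function of accuracy, range, number of separating lines and number of constraints per query.

## 2 Problem Formulation

Fix a training example with true label $y_i$, a finite label set $\mathcal Y$ and a score function $f$. Write $h(y)=1+f(y)-f(y_i)$, and let $g(y)\ge0$ be the error of predicting $y$. We seek a maximizer $y^*$ of

$$\Phi(y)=h(y)g(y).$$

Only the labels in $\mathcal Y^+=\{y:h(y)>0,\ g(y)>0\}$ matter, and we assume there is at least one. Put $\Phi^*=\Phi(y^*)$. A label is *$\epsilon$-optimal* if $\Phi(y)\ge(1-\epsilon)\Phi^*$. Let $\hat H$ and $\hat G$ be upper bounds for $h$ and $g$ on $\mathcal Y^+$, let $0<\phi\le\Phi^*$, and set

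$$L=\log(\hat G\hat H/\phi).$$

We consider two oracles. Each returns a feasible label maximizing $h+\lambda g$, together with its values $h$ and $g$, or reports that no label is feasible.

- In the **constrained $\lambda$-oracle** of [1], the feasible region is a *wedge* $\beta h\le g\le\alpha h$.
- In the **$k$-constrained oracle**, it is given by $k$ arbitrary linear inequalities in $(h,g)$.

Inequalities may be strict, and ties are broken arbitrarily. We allow $\lambda\in[0,\infty]$, where $\lambda=\infty$ maximizes $g$. Appendix A shows how to avoid the two extreme values of $\lambda$. An algorithm can output only a label that the oracle has returned.

## 3 Earlier Search Methods

Given $\hat H,\hat G,\phi$, angular search finds an $\epsilon$-optimal label in $4L/\epsilon$ queries [1, Theorem 5]. It finds $y^*$ in $2M+1$ queries, where $M=|\mathcal Y|$ [1, Theorem 2].

We keep the planar picture of [1] and its estimate for a single wedge, which appears below as (3). That estimate already yields a worst-case rate of $\epsilon^{-1/2}$ when used at full strength, and this exponent is familiar from the approximation of convex curves [7]. Our main contributions are the adaptive bound, its independence of $L$, the trade-off with $k$, and the lower bounds.

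Several of our tools have precedents in other models.

- Best-first subdivision goes back to Lipschitz optimization [8]; see [9] for instance-dependent analyses.
- Baran and Demaine [10] proved tight bounds of the form $\mathrm{OPT}\log(1/(\epsilon\,\mathrm{OPT}))$ for point queries to a curve. We borrow their device of hiding one candidate in each of many groups.
- Our first phase simulates the Chebyshev scalarization used to enumerate Pareto sets [11]. Instance-dependent query bounds for approximating whole Pareto curves appear in [12, 13].
- The proof of Theorem 2(a) resembles the hiding sets of Kaibel and Weltge [14].

## 4 Algorithms

### 4.1 Geometrical interpretation

Identify each label in $\mathcal Y^+$ with the point $(h,g)$, and introduce the coordinates

$$t=\tfrac12\log(g/h),\qquad u=\tfrac12\log(hg),\qquad u^*=u(y^*).$$

Wedges correspond to intervals of $t$. Lines and convexity always refer to the $(h,g)$-plane. Let $\ell(x)=\log\cosh x$. A query with $\lambda=e^{-2s}$ maximizes

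$$V_s=\log\frac{e^sh+e^{-s}g}{2}=u+\ell(t-s).$$

The function $e^{V_s}$ is linear in $(h,g)$, and the line $V_s=c$ is tangent to the hyperbola $u=c$ at $t=s$. For $s=\pm\infty$ the query maximizes $u\mp t$.

The function $\ell$ is even, convex and 1-Lipschitz, and $\ell(0)=0$. Its derivative $\tanh$ is concave on $[0,\infty)$. Hence, for $x,x'\ge0$ and $b\ge1$,

$$\ell(x+x')\ge\ell(x)+\ell(x'),\qquad \ell(bx)\le b^2\ell(x),\qquad \ell(x)\le x^2/2. \tag{1}$$

Put $r=\operatorname{artanh}\sqrt\epsilon\ge\sqrt\epsilon$. A label is $\epsilon$-optimal exactly when $u(y)\ge u^*-\ell(r)$.

If $h(y)\le H$ and $g(y)\le G$, then

$$u(y)+\big|t(y)-\tfrac12\log(G/H)\big|\le\tfrac12\log(HG). \tag{2}$$

If also $\Phi(y)\ge\psi$, then $t(y)$ lies in the interval $W(H,G,\psi)$ with center $\frac12\log(G/H)$ and length $\log(HG/\psi)$. This interval is empty when $HG<\psi$. In particular, $t(y^*)$ lies in $W_0=W(\hat H,\hat G,\phi)$, which has length $L$.

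**Definition.** The *separation number* $\kappa$ of an instance, at accuracy $\epsilon$, is the least size of a set $S\subset\mathbb R$ such that every $y\in\mathcal Y^+$ satisfies $V_s(y)\le u^*+\ell(r)$ for some $s\in S$.

Thus $\kappa$ counts the tangents needed to separate the labels from the hyperbola $hg=\Phi^*/(1-\epsilon)$. Let $P$ be the number of Pareto-optimal points $(h,g)$ of $\mathcal Y^+$. For Hamming error on $n$ variables, $P\le n$.

**Lemma 1.** *We have $\kappa\le\min\{P,\ 1+L/(2r)\}$.*

*Proof.* The $t$-coordinates of the Pareto-optimal points form a valid set $S$, because $V_s$ increases with $h$ and $g$.

For the second bound, cover $W_0$ by $\lfloor L/(2r)\rfloor+1$ intervals of length $2r$, and let $S$ be their midpoints. If $t(y)$ is at distance $x\ge0$ from $W_0$, then $u(y)\le u^*-x$, by (2) when $x>0$. Some $s\in S$ has $\ell(t(y)-s)\le\ell(r+x)\le\ell(r)+x$. ∎

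For an interval $J$ with midpoint $m_J$ and half-width $w$, one query gives

$$U(J)=\max\{V_{m_J}(y):t(y)\in J\}$$

and a maximizer $y_J$. We set $U(J)=-\infty$ if $J$ contains no label. Otherwise

$$\max_{t(y)\in J}u(y)\le U(J)\le u(y_J)+\ell(w). \tag{3}$$

The *cells* of half-width $w$ are the intervals $[2iw,2(i+1)w)$, $i\in\mathbb Z$. At every scale, few of them are competitive.

**Lemma 2.** *If $w\ge r$, at most $6\kappa$ cells of half-width $w$ have $U(J)\ge u^*-2\ell(w)$.*

*Proof.* Fix a valid set $S$ of size $\kappa$. For such a cell, (3) gives $u(y_J)\ge u^*-3\ell(w)$. So some $s\in S$ satisfies
$$\ell(t(y_J)-s)\le3\ell(w)+\ell(r)\le\ell(4w).$$
Hence $|m_J-s|\le5w$, which holds for at most six midpoints per element of $S$. ∎

### 4.2 Box search

The first phase removes the dependence on the range. For a wedge $J$, let $H_J$ and $G_J$ be the largest values of $h$ and $g$ among its labels. The ray of slope $G_J/H_J$ cuts $J$ into a part $J^-$ with smaller slopes $g/h$ and a part $J^+$ with the remaining slopes. To *evaluate* $J$ is to find $H_J$, $G_J$, $G_{J^-}$ and $H_{J^+}$, which takes four queries. Wedges without labels are discarded. Throughout, $\hat\Phi$ denotes the best value among the labels returned so far.

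> **Algorithm 1: Box search** (parameter $\Gamma\ge1$)
> 1. Evaluate the open positive quadrant $J_0$ and put it in a list.
> 2. Let $J$ be the listed wedge with the largest $H_JG_J$.
> 3. If $H_JG_J>\Gamma^2\hat\Phi$, replace $J$ by $J^-$ and $J^+$, evaluate both, and return to step 2.
> 4. Output $W=W(H_{J_0},G_{J_0},\hat\Phi)\cap\bigcup_{J\text{ listed}}W(H_J,G_J,\hat\Phi)$.

The next lemma is proved in Appendix A.

**Lemma 3.** *Suppose $\mathcal Y^+$ is covered by $n$ boxes $[0,a]\times[0,a']$, each of area at most $\Gamma\Phi^*$. Then box search stops within $16n+12$ queries, with $\Phi^*\le\Gamma^2\hat\Phi$. The set $W$ contains $t(y^*)$, is a union of at most $2n+2$ intervals of length at most $2\log\Gamma$, and has measure $|W|\le2L$.*

Taking $\Gamma=1$ gives exact inference in $16P+12$ queries. For Hamming error on $n$ binary variables this is $O(n)$, whereas $2M+1=2^{n+1}+1$.

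### 4.3 Dyadic search

The second phase refines the output of box search.

> **Algorithm 2: Dyadic search** (parameter $\epsilon$)
> 1. Run box search with $\Gamma=8$. Let $q$ be the number of components of $W$.
> 2. Take the least integer $D\ge0$ with $2^Dr\ge|W|/q$. List and query all cells of half-width $2^Dr$ that meet $W$.
> 3. Let $J$ be the listed cell with the largest $U(J)$. If $U(J)\le\frac12\log\hat\Phi+\ell(r)$, output the best label seen.
> 4. Otherwise replace $J$ by its two halves, query both, and return to step 3.

**Theorem 1.** *For $0<\epsilon\le1/2$, dyadic search finds an $\epsilon$-optimal label using*

$$T=O\!\left(\kappa\log\Big(2+\frac{\min\{1,L/\kappa\}}{\sqrt\epsilon}\Big)\right)$$

*queries to the constrained $\lambda$-oracle. In particular, $T=O(\kappa\log(1/\epsilon))$ and $T=O(1+L/\sqrt\epsilon)$.*

The proof is in Appendix A. The algorithm is given none of $\kappa,\hat H,\hat G,\phi$, so the bound holds with $\phi=\Phi^*$. With a heap, the remaining work is $O(T\log T)$ operations.

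For additive error $\delta\le\Phi^*$, choose $\epsilon=\min\{1/2,\delta/(64\hat\Phi)\}$ after step 1. Since $\hat\Phi\le\Phi^*\le64\hat\Phi$, this takes $O(1+L\sqrt{\Phi^*/\delta})$ queries, compared with $4L\Phi^*/\delta$ in [1].

The theorem also applies to a polytope of fractional labels, as in the LP relaxations used in [1]. One takes wedges closed, so that maxima are attained, and the proof is unchanged. First-order optimality at $y^*$ gives $V_{t(y^*)}\le u^*$ on all labels. Thus $\kappa=1$, and $O(\log(1/\epsilon))$ queries suffice.

### 4.4 Limitation of the constrained $\lambda$-oracle

The factor $\kappa$ is necessary on each individual instance. In the worst case we can also identify the leading constant. Both statements are proved in Appendix B.

**Theorem 2.** *Let $0<\epsilon<1$. Consider possibly randomized algorithms that are given $\hat H,\hat G,\phi$ and use the constrained $\lambda$-oracle.*

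*(a) If an algorithm finds an $\epsilon$-optimal label with probability at least $2/3$ on every instance, then on every instance it makes at least $(\kappa-1)/3$ queries in expectation.*

*(b) Deterministically, $L/(2r)+1$ queries always suffice. Success probability $p$ on every instance requires at least $p\,(L/(2r)-1)$ queries in the worst case.*

Since success requires at least one query, part (a) shows that dyadic search is within a factor $O(\log(1/\epsilon))$ of optimal on every instance.

### 4.5 Search with the $k$-constrained oracle

It remains to decide whether the logarithm in Theorem 1 is needed, and how much further constraints can help.

**Theorem 3.** *Let $k\ge2$ and $K\ge1$ be integers, let $L\ge1$ and $0<\epsilon\le10^{-3}$, and put*

$$N=\frac{L}{\sqrt\epsilon},\qquad X=\frac{\min\{1,L/K\}}{\sqrt\epsilon}.$$

*Given $\hat H,\hat G,\phi$ and the promise $\kappa\le K$, the optimal worst-case number of $k$-constrained queries for finding an $\epsilon$-optimal label is*

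$$\Theta\!\left(\min\Big\{\frac Nk+\log N,\ \ K\log_k(k+X)+\log\frac1\epsilon\Big\}\right).$$

*The constants are absolute. The upper bound is deterministic, and the lower bound holds for randomized algorithms with success probability $2/3$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D.

For fixed $k$ and $K\le N$, the expression equals $\Theta(K\log(2+X))$, because $\epsilon^{-1/2}\le KX\le N$. So Theorem 1 cannot be improved, even with any fixed number of arbitrary linear constraints. Without a promise on $\kappa$, the complexity is

$$\Theta\!\left(\frac{L}{k\sqrt\epsilon}+\log\frac L\epsilon\right).$$

## 5 Summary

The separation number determines the cost of slack-rescaled inference with a constrained margin-rescaling oracle, up to a factor $O(\log(1/\epsilon))$ on each instance. Dyadic search replaces the guarantee $4L/\epsilon$ of [1] by one that is optimal jointly in this number, the accuracy and the range. Theorem 3 gives the benefit of additional constraints up to constant factors. Our results are theoretical and count oracle calls. The cost of a call depends on the model, and we report no experiments.

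## Appendix A. Details of box search and dyadic search

**Proof of Lemma 3.** For an evaluated wedge $J$, write $H=H_J$ and $G=G_J$, and let

$$\theta=\max_{y\in J}\min\{h(y)/H,\ g(y)/G\}.$$

The minimum equals $g/G$ on $J^-$ and $h/H$ on $J^+$. So $\theta=\max\{G_{J^-}/G,\ H_{J^+}/H\}$, where an empty part contributes zero. In particular, the evaluation returns a label $z_J$ attaining $\theta$.

If $y^*\in J$, then $\theta\ge\Phi^*/(HG)$, and therefore

$$\hat\Phi\ge\Phi(z_J)\ge\theta^2HG\ge(\Phi^*)^2/(HG). \tag{4}$$

Put $A=\Gamma\Phi^*$, and call $J$ *heavy* if $H_JG_J>A$. Suppose the algorithm splits $J$. Its product $H_JG_J$ is the largest in the list, so (4), applied to the listed wedge containing $y^*$, gives

$$H_JG_J>\Gamma^2\hat\Phi\ge A^2/(H_JG_J).$$

Thus only heavy wedges are split.

To count them, associate with $J$ the open interval $Z_J=(A/H,G)$, which is nonempty exactly when $J$ is heavy. Also let $I_J=[\theta G,\ A/(\theta H)]$. A covering box $[0,a]\times[0,a']$ that contains $z_J$ satisfies $\theta G\le a'\le A/a\le A/(\theta H)$. So $I_J$ contains one of the $n$ box heights. Moreover,

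$$Z_{J^-}\subseteq(A/H,\ \theta G),\qquad Z_{J^+}\subseteq(A/(\theta H),\ G).$$

If $J$ has a heavy child, one of these intervals is nonempty, so $\theta HG>A$. Then $Z_{J^-}$, $I_J$ and $Z_{J^+}$ are pairwise disjoint subsets of $Z_J$.

Applying this along the search tree shows that the intervals $I_J$, over all wedges with a heavy child, are pairwise disjoint. There are therefore at most $n$ such wedges, and at most $2n+1$ heavy wedges. Hence at most $4n+3$ wedges are evaluated, and at most $2n+2$ remain listed.

At termination, every listed wedge has $H_JG_J\le\Gamma^2\hat\Phi$. This bounds $\Phi^*$ and the length of each interval. By (2), $t(y^*)\in W$. Finally, (4) for $J_0$ gives

$$|W|\le\log(H_{J_0}G_{J_0}/\hat\Phi)\le2\log(H_{J_0}G_{J_0}/\Phi^*)\le2L.\qquad∎$$

**Proof of Theorem 1.** Put $\rho^2=\Phi^*/(1-\epsilon)\le2\Phi^*$. The labels with $V_s\le u^*+\ell(r)$ lie in the box $[0,2\rho e^{-s}]\times[0,2\rho e^s]$, whose area is at most $8\Phi^*$. So Lemma 3 applies with $n=\kappa$. Step 1 costs $O(\kappa)$ queries and gives $q\le4\kappa$ and $|W|=O(\min\{\kappa,L\})$. Step 2 lists at most $|W|/(2^{D+1}r)+2q\le3q$ cells.

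Some listed cell always contains $t(y^*)$, so the cell chosen in step 3 has $U(J)\ge u^*$. The output is therefore $\epsilon$-optimal.

By (3), a cell of half-width $r$ is never split, so we are done if $D=0$. Otherwise, minimality of $D$ gives $3q\,2^D\le Z$, where $Z=6|W|/r$. At most $Z2^{-j}$ cells of half-width $2^jr$ can appear. By Lemma 2, at most $6\kappa$ of them are split. The number of splits is thus at most

$$\sum_{j\ge1}\min\{6\kappa,\ Z2^{-j}\}=O\big(\kappa\log(2+Z/\kappa)\big).$$

Each split costs two queries, and $r\ge\sqrt\epsilon$. This proves the main bound, and $T=O(\kappa\log(1/\epsilon))$ follows directly. The bound $T=O(1+L/\sqrt\epsilon)$ follows from $\log(2+x)\le1+x$ and Lemma 1. ∎

**Avoiding $\lambda\in\{0,\infty\}$.** Suppose that $\hat H,\hat G,\phi$ are given, as in [1], and that $L>0$. Restrict the search to the wedge $t\in W_0$, whose slopes range from $\beta_0=\phi/\hat H^2$ to $\alpha_0=\hat G^2/\phi$. On this wedge,

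$$h'=h+g/\alpha_0\in[h,2h],\qquad g'=g+\beta_0h\in[g,2g].$$

Both functions are maximized by queries with finite positive $\lambda$. The ratio $g'/h'$ increases with $g/h$, so wedges are preserved.

Run box search on $(h',g')$ with $\Gamma=32$, and let $\hat\Phi'$ be the best product $h'g'$ found. Doubling the sides of the covering boxes shows that this takes $O(\kappa)$ queries. Since $\hat\Phi'\le4\Phi^*$, one of the $O(\kappa)$ intervals $W_0\cap W(H'_J,G'_J,\hat\Phi'/4)$ contains $t(y^*)$. Each has length at most $\log4096$. Using their union as $W$ gives the same bound in Theorem 1.

## Appendix B. Proof of the limitation of the constrained $\lambda$-oracle

In all lower bounds we specify an instance as a finite set of points in the positive quadrant. Any such set can be realized with one scalar feature. The true label always lies at $(1,0)$ and carries no information, so we omit it. Rescaling the two axes maps queries to queries, so we may choose any $\hat H,\hat G,\phi$ with the given $L$.

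**Proof of Theorem 2(a).** For $y\in\mathcal Y^+$, the set $I_y=\{s:V_s(y)\le u^*+\ell(r)\}$ is a compact interval containing $t(y)$. By definition, $\kappa$ is the least number of points that meet all these intervals. For intervals on a line, this equals the largest number of pairwise disjoint ones, by the usual greedy argument. Choose $y_1,\dots,y_\kappa$ with disjoint intervals, in increasing order of $t$.

Let $z_j$ maximize $u$ on the segment from $y_j$ to $y_{j+1}$. By first-order optimality, $V_{t(z_j)}\le u(z_j)$ at both endpoints. Since $t(z_j)$ cannot belong to both $I_{y_j}$ and $I_{y_{j+1}}$, we have $u(z_j)>u^*+\ell(r)$. The instance $\mathcal Y\cup\{z_j\}$ obeys the same bounds $\hat H,\hat G,\phi$, and its only $\epsilon$-optimal label is $z_j$.

Let the oracle for this instance answer as for $\mathcal Y$, unless $z_j$ is feasible and strictly better. By linearity, the answer changes only if the wedge contains $z_j$ and omits $y_j$ or $y_{j+1}$. A given wedge does this for at most two indices $j$.

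Fix the algorithm's random choices. If it makes $T$ queries on $\mathcal Y$, it can succeed on at most $2T$ of the $\kappa-1$ enlarged instances. Taking expectations gives $2\,\mathbb ET\ge\frac23(\kappa-1)$. ∎

**Proof of Theorem 2(b).** For the upper bound, cover $W_0$ by $\lfloor L/(2r)\rfloor+1$ intervals of half-width $r$, query each, and apply (3).

For the lower bound, assume $L>2r$, and take $\hat H=\hat G=e^{L/2}$ and $\phi=1$. Fix $r'\in(r,L/2)$ and $\delta>0$. Place finitely many labels on $u=0$, with $t$-coordinates in $[-L/2,L/2]$ meeting every open subinterval of length $\delta$. Add a label $z$ with $u(z)=\ell(r')$ and with $t(z)$ uniform on $|t|\le L/2-r'$. The instance obeys the given bounds, and only $z$ is $\epsilon$-optimal.

Intersect the wedge of a query with $[-L/2,L/2]$. If $t(z)$ lies in this interval, more than $r'+\delta$ from both ends, then there are feasible labels more than $r'$ away on each side. By (1), the one on the side away from $s$ beats $z$. This also holds for $s=\pm\infty$, since $\ell(r')\le r'$. So each query returns $z$ for a set of positions of measure at most $2(r'+\delta)$.

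Until $z$ is returned, the run agrees with the run without $z$. Hence $p(L-2r')\le2T(r'+\delta)$. Let $r'\downarrow r$ and $\delta\downarrow0$. ∎

## Appendix C. Upper bound for the $k$-constrained oracle

The next bound is due to Gao et al. [15]. We include a known stack argument to make explicit that threshold tests suffice.

**Lemma 4.** *The maximum of $n$ unknown integers in $[0,2^B)$ can be found with $O(n+B)$ comparisons of one integer with a chosen threshold.*

*Proof.* Maintain integer intervals $I_0=[0,2^B)\supset I_1\supset\dots\supset I_d$, each a half of its predecessor. Also maintain a stack of input numbers $z_1,\dots,z_d$ with $z_i\le\max I_i$. To *check* $z$, delete $z_d$ and decrease $d$ for as long as $z>\max I_d$. Only numbers smaller than $z$ are deleted.

In a first pass, check each input $z$. If then $d=B$, drop $z$. Otherwise push it, taking $I_{d+1}$ to be the upper half of $I_d$ if $z$ lies there and the lower half if not. By induction, the stack retains the maximum seen so far, and this maximum is at least $\min I_d$.

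In a second pass, check each number still on the stack. Afterwards $d\ge1$ numbers remain, and their maximum lies in $I_d$. The two passes cost $O(n)$ tests, since each number is deleted at most once.

Recurse on the $d$ numbers $\max\{z_i,\min I_d\}$, which have $B-d$ unknown bits. The successive values of $d$ sum to $B$, so the total cost is $O(n+B)$. ∎

**Lemma 5.** *Let $b$ be an integer with $2\le b\le k-2$, let $w_j=b^jr/2$, and let $D\ge1$. Given a set $\mathcal A_D$ of cells of half-width $w_D$, one of which contains $t(y^*)$, an $\epsilon$-optimal label can be found with $O(|\mathcal A_D|+(D-1)\kappa+D\log b)$ queries.*

*Proof.* Given a number $c$ and at most $b$ consecutive cells $J_i$ of half-width $w$, impose

$$t\in\textstyle\bigcup_iJ_i,\qquad V_{m_{J_i}}\ge c\ \text{ for all } i.$$

These are at most $b+2$ linear constraints. For a label in $J_i$, the smallest of the values $V$ is the one at its own midpoint $m_{J_i}$. So this *test* returns a label exactly when $\max_iU(J_i)\ge c$. A returned label lies in a cell with $U\ge c$ and has $u\ge c-\ell(w)$.

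For $j=D,\dots,1$ we maintain a set $\mathcal A_j$ of cells of half-width $w_j$, one of which contains $t(y^*)$. We also maintain a number $c_j$ with

$$c_j\le u^*\le c_j+2\ell(w_j). \tag{5}$$

Initially, query all cells of $\mathcal A_D$ and set $c_D=\max U-\ell(w_D)$. Then (5) follows from (3).

At level $j$, put $\eta=\ell(w_{j-1})$. For $J\in\mathcal A_j$, let $x_J$ be the largest value of $U$ among its $b$ subcells, and let $x=\max_Jx_J$. By (1), (3) and (5),

$$c_j\le u^*\le x\le u^*+\eta\le c_j+(2b^2+1)\eta.$$

Apply Lemma 4 to the integers $\max\{0,\lfloor(x_J-c_j)/\eta\rfloor\}$. After $O(|\mathcal A_j|+\log b)$ tests we know a number $c$ with $c\le x<c+\eta$. Then $c_{j-1}=c-\eta$ satisfies (5).

If $j>1$, let $\mathcal A_{j-1}$ consist of the subcells with $U\ge c_{j-1}$. It includes the cell of $y^*$ and, by Lemma 2, has at most $6\kappa$ members. To list it, test the subcells of each $J\in\mathcal A_j$ together. Whenever a label is returned, record its subcell and recurse on the subcells to its left and to its right. This takes at most $|\mathcal A_j|+2|\mathcal A_{j-1}|$ tests.

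If $j=1$, test the subcells of each member of $\mathcal A_1$ at threshold $c$. Some test returns a label with
$$u\ge c-\eta=c_0\ge u^*-2\ell(r/2)\ge u^*-\ell(r).$$
Summing the costs over the levels proves the lemma. ∎

**Proof of the upper bound in Theorem 3.** For $k\le3$, use Theorem 1, whose bound is nondecreasing in $\kappa$. For $k\ge4$, use whichever of the following two procedures has the smaller bound.

1. Take $b=\min\{k-2,\lceil N\rceil\}$ and $D=1$. Let $\mathcal A_1$ be the cells meeting $W_0$, of which there are at most $N/b+2$. Lemma 5 gives $O(N/k+\log N)$ queries.

2. Run box search with $\Gamma=8$. Take $b=\min\{k-2,\lceil X\rceil+1\}$ and the least $D\ge1$ with $b^D\ge X$. The top-level cells have width $b^Dr\ge\min\{1,L/K\}$. The set $W$ has $O(K)$ components and measure $O(\min\{K,L\})$, so it meets $O(K)$ of these cells. Also $D=O(\log_k(k+X))$ and $b^D\le(X+2)^2$. Lemma 5 gives $O(K\log_k(k+X)+\log(1/\epsilon))$ queries. ∎

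## Appendix D. Limitation of the $k$-constrained oracle

Take $\hat H=\hat G=e^{L/3}$ and $\phi=e^{-L/3}$. Every nonempty instance in the square $|t|,|u|\le L/6$ obeys these bounds. The oracle breaks ties by a fixed total order on points. We consider an algorithm that makes at most $T$ queries and succeeds with probability at least $2/3$. Note that $T\ge1$ and $r\le1.01\sqrt\epsilon$.

### D.1 Hiding a label

A *node* has a center $v=(t_v,u_v)$ and a scale $w\ge2r$. Write

$$R(v,w)=\{(t,u):|t-t_v|\le w,\ |u-u_v|\le\ell(w)\}.$$

The node's *core* is $R(v,w)$ and its *zone* is $R(v,7w)$. The node is *small* if $w\le1/13$, and *large* otherwise. Its two *guards* lie at $t=t_v\pm5w$. Their height is $u=u_v-\ell(7w)$ for a small node and $u=u_v-2\ell(w)$ for a large one. In both cases they lie in the zone.

**Lemma 6.** *Let $z$ be a point of the core.*

*(i) Both guards have $u<u(z)-\ell(r)$.*

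*(ii) If the node is small, both guards have $V_{t(z)}\le u(z)$.*

*(iii) If $|s-t_v|\ge13w$, one guard has a strictly larger objective value than $z$ for the query parameter $s$.*

*Proof.* Part (i) follows from $\ell(7w)\ge2\ell(w)$ and $w>r$. Part (ii) follows from $\ell(6w)-\ell(7w)\le-\ell(w)$.

For (iii), let $x=|s-t_v|$. In the term $\ell(t-s)$, the guard farther from $s$ gains at least $\ell(x+5w)-\ell(x+w)$ over $z$.

- For a large node, the gain is at least $4\ell(w)$, and the loss in $u$ is at most $3\ell(w)$.
- For a small node, the gain is at least $4w\tanh(13w)\ge26w^2$, and the loss is at most $\ell(7w)+\ell(w)\le25w^2$.

For $s=\pm\infty$ the gain is at least $4w$, so the same comparisons hold. ∎

A query *touches* a node if its feasible region meets the zone without containing it, or if $|s-t_v|<13w$. By (iii), if the guards of an untouched node are labels, the query cannot return a label from that node's core.

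In both constructions below, nodes form trees, and each child's zone lies in its parent's core. Roots have no guards.

### D.2 Many candidates of equal value

Put $b=36k$ and $B=35b$.

**Lemma 7.** *Let $1\le m\le K$ and $D\ge1$ be integers with $500mB^D\le N$ and $27B^{D-1}\le\epsilon^{-1/2}$. Then $T\ge mD/12$.*

*Proof.* **Construction.** Let $w_j=2rB^j$. Take $m$ roots of scale $w_D$, centered at $(35iw_D,0)$ for $0\le i<m$. For $j\ge1$, a node of scale $w_j$ centered at $(t,0)$ has $b$ children of scale $w_{j-1}$, centered at $(t+35iw_{j-1},0)$ for $0\le i<b$. The hypotheses ensure that all zones lie in the square and that all non-root nodes are small.

Choose a uniformly random root-to-leaf path in each tree, independently. Let $\mathcal Y_0$ consist of the guards along these paths. For $1\le i\le m$, obtain $\mathcal Y_i$ by adding the center of the chosen leaf of tree $i$. By Lemma 6(i), this center is the only $\epsilon$-optimal label of $\mathcal Y_i$, and $u^*=0$. By Lemma 6(ii), the $t$-coordinates of the $m$ chosen leaves show that $\kappa\le m$.

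**Geometry.** Call the set of roots, or the set of children of one node, a *row*. We claim that a line meets at most two zones in a row.

Suppose that collinear points $z_1,z_2,z_3$, in increasing order of $t$, lie in three zones of a row of scale $w$. Their $t$-coordinates are at least $21w$ apart. So at $z_1$ and $z_3$,

$$V_{t(z_2)}\ge\ell(21w)-\ell(7w)>\ell(7w)\ge V_{t(z_2)}(z_2).$$

This is impossible, because $z_2$ lies between $z_1$ and $z_3$ and $e^{V_s}$ is linear. The claim follows.

Also, at most one node in a row has $|s-t_v|<13w$. Zones are connected, so a zone that is only partly feasible meets one of the $k$ constraint lines. Hence a query touches at most $2k+1$ nodes in a row.

**Simulation.** Fix the algorithm's random choices and run it for at most $T$ queries on $\mathcal Y_0$, disclosing the paths gradually. The *current* node of a tree is its deepest disclosed path node, initially the root. A *probe* asks whether a previously unprobed child of a current node is on the path. A *hit* discloses that child. We process each query in two steps.

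1. While some current node has an unprobed child that the query touches, probe that child.
2. Take the remaining unprobed children of current nodes whose zones are entirely feasible. Probe them in decreasing order of their better guard, as ranked by the oracle. Stop at the first hit.

After these steps, the oracle's answer is the best feasible guard of a disclosed node, or is empty if there is none. To see this, consider an undisclosed label. It is a guard of, or lies in the core of, a path node $v$ that was an unprobed child of a current node at the end of step 1. Thus $v$ is untouched. If the label is feasible, then $v$ was a candidate in step 2, and a hit occurred at $v$ or earlier. By Lemma 6(iii) and the order of probing, a disclosed guard is preferred to the label.

The same argument applies to the extra label of $\mathcal Y_i$ until its leaf is disclosed. So success on $\mathcal Y_i$ requires all $D$ hits in tree $i$ during the run on $\mathcal Y_0$. Let $F$ be the total number of hits. Averaging over the paths and the algorithm's choices gives

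$$\mathbb EF\ge\tfrac23mD. \tag{6}$$

**Counting probes.** At the start of a query, each constraint line meets at most two root zones. In each of those trees, it meets at most two zones of children of the current node. If $|s-t_v|<13w$ holds for a node, it also holds for that node's root, so this condition accounts for at most one further child. Thus at most $4k+1$ children of current nodes are touched initially. Each hit in step 1 adds at most $2k+1$ more. Over the whole run, step 1 therefore makes at most $5kT+3kF$ probes.

**Counting hits.** Call a probe *early* if it is among the first $b/2$ probes in its row. The queries are determined by the history of probes. Given this history, the next path node in each tree is uniform among the unprobed children of the current node. So an early probe hits with conditional probability between $1/b$ and $2/b$.

Let $F_e$ and $P_e$ count early hits and early probes. Every other hit is preceded by $b/2$ early probes in its own row. Hence

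$$\mathbb E(F-F_e)\le\tfrac2b\,\mathbb EP_e\le2\,\mathbb EF_e.$$

Step 2 produces at most $T$ hits in total. Therefore

$$\mathbb EF\le3\,\mathbb EF_e\le3T+\frac6b\,(5kT+3k\,\mathbb EF)=\frac{23}6T+\frac12\mathbb EF.$$

So $\mathbb EF\le8T$, and (6) completes the proof. ∎

### D.3 One candidate of unknown value

**Lemma 8.** *We have $T=\Omega(\min\{\log N,\ K+\log(1/\epsilon)\})$, even if queries may use arbitrary convex regions.*

*Proof.* Let $w_j=2r\cdot100^j$, and take one root of scale $w_D$ centered at $(0,0)$. For $j\ge1$, a node of scale $w_j$ has ten children of scale $w_{j-1}$, in two groups of five. Put $\omega=7w_{j-1}$. For $\sigma=\pm7\omega$, the offsets of one group from the parent's center are

$$(\sigma,0),\qquad(\sigma\pm5\omega,\ 0),\qquad(\sigma\pm5\omega,\ -\ell(9\omega)).$$

Call these the central, upper and lower children. Their zones lie in the parent's core, by (1) and $13\omega\le w_j$.

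We claim that every query leaves some child untouched. Centers in different groups differ in $t$ by at least $28w_{j-1}$. So in one of the groups, no child has $|s-t_v|<13w_{j-1}$. If the feasible region misses an upper or lower zone of this group, that child is untouched.

Otherwise, pick a feasible point in each of these four zones, and let $z$ be any point of the central zone. Measure heights from the parent's center. The two upper points satisfy

$$V_{t(z)}\ge\ell(3\omega)-\ell(\omega)\ge u(z),$$

and the two lower points satisfy

$$V_{t(z)}\le\ell(7\omega)+\ell(\omega)-\ell(9\omega)\le-\ell(\omega)\le u(z).$$

So the segment joining the upper points crosses the ray through $z$ at or beyond $z$. The segment joining the lower points crosses it at or before $z$. By convexity, $z$ is feasible. The region thus contains the central zone, and the central child is untouched. This proves the claim.

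Choose a uniformly random root-to-leaf path. The instance consists of its guards and the center of its leaf. By Lemma 6, this center is the only $\epsilon$-optimal label, and one tangent handles it together with all guards of small nodes. Each guard of a large node needs at most one more tangent.

Let $D_0$ be the number of indices $j\ge0$ with $w_j\le1/13$. Then $D_0\ge1$ and $D_0=\Omega(\log(1/\epsilon))$. Set

$$D=\min\big\{\lfloor\log_{100}(L/(12r))\rfloor,\ D_0+\lfloor(K-1)/2\rfloor\big\}.$$

The instance lies in the square and has $\kappa\le K$.

For each query, disclose further path nodes until the last one disclosed is untouched or is the leaf. By the claim, each new node is untouched with conditional probability at least $1/10$. So a query discloses at most ten nodes in expectation. Until the leaf is disclosed, the answers are determined by the disclosed guards, and the optimal label is not returned. Hence $10T\ge\frac23D$. Together with $T\ge1$, this proves the lemma. ∎

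### D.4 Proof of the lower bound in Theorem 3

Since $N\ge\epsilon^{-1/2}$, Lemma 8 gives

$$T=\Omega\big(\log(1/\epsilon)+\min\{\log N,K\}\big). \tag{7}$$

Suppose first that $X\ge500B$. Since $X=\min\{\epsilon^{-1/2},N/K\}$, Lemma 7 applies with $m=K$ and $D=\lfloor\log_B(X/500)\rfloor$. As $B=1260k$, it gives $T=\Omega(K\log_k(k+X))$. Combining this with (7) proves the theorem in this case.

Now suppose that $X<500B$, so that $\log_k(k+X)=O(1)$. Apply Lemma 7 with $D=1$ and $m=\min\{K,\lfloor N/(500B)\rfloor\}$, or use $T\ge1$ if $m=0$. This gives $T=\Omega(\min\{K,N/k\})$. Combining it with (7),

$$T=\Omega\big(\min\{N/k+\log N,\ K+\log(1/\epsilon)\}\big),$$

which is the required bound. ∎
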